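# Random Matrix Theory Determines the Spectrum and the Lipschitz Constant Left by Top Singular Value Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap way to control a weight matrix is to reset its largest singular value to a threshold $a$ after each update. Modeling training as a Gaussian random walk, Seddik, Louart, Tamaazousti and Couillet bounded the resulting Lipschitz constant by $\sqrt{a^2+\kappa}$, where $\kappa$ is the mean squared Frobenius norm of an update. This paper solves the model in large dimension, for rotationally invariant updates of any rank. The singular values converge to an explicit law, and the Lipschitz constant converges to $\sqrt{a^2+\kappa/(1+h)}$, where $h$ is read off the characteristic polynomial of the update. The earlier bound is attained exactly when the two largest singular values of the update have the same limit. We also prove that the Gaussian answer is universal among isotropic martingale updates whose Schatten 3-norm vanishes.

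## 1 Introduction

Data produced by a generative adversarial net (GAN) are concentrated random vectors as long as the Lipschitz constant of the generator stays bounded. To support this hypothesis, [SLTC20] considered a rule examined in the BigGAN paper [BDS18]: after each update, the largest singular value of a weight matrix is lowered to a threshold $a$, and the others are left alone. For an $n\times m$ layer whose updates have independent $\mathcal N(0,\eta^2)$ entries, Proposition 3.1 of [SLTC20] bounds the long-run operator norm by $\sqrt{a^2+\eta^2nm}+\varepsilon$. This exceeds the threshold that the rule is meant to enforce. What does the layer actually converge to, and is the excess real?

The question has a practical side. Essentially the same rule was proposed in [NHC+25] under the name *spectral hammer*. Its authors provide no guarantee for it. They observe that it overshoots its target under the Muon optimizer, and suggest that it is better suited to updates of low stable rank. To our knowledge, neither a lower bound on the norm nor a description of the spectrum is known, even for Gaussian updates.

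Several neighboring models have been studied. The singular values of unclipped weight matrices have been described by Dyson Brownian motion [ALP24]. Dyson Brownian motion with resetting is solved in [BMS25], where all particles are reset together at independent times, so that a renewal argument applies. Removal of the extreme particle is classical for independent particles and leads to free boundary problems [CDGP16, BBNP22]. In our problem the particles repel each other, only the extreme one is reset, and a single update may create outliers.

We compute the limiting spectrum and the limiting norm for rotationally invariant updates of arbitrary rank. For Gaussian updates the excess is real: a positive fraction of the singular values lies above the threshold, and they fill the whole interval up to the bound of [SLTC20]. In general, the bound improves if and only if there is a *gap between the two largest singular values of the update*. Thus an update of rank two with equal singular values overshoots as much as a full-rank Gaussian update of the same energy. We then remove the invariance and independence assumptions for updates with no macroscopic singular value.

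Section 2 introduces the dynamics and the basic tools. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. Complete proofs are in the appendices.

*Notation:* Weight matrices are real and $n\times m$, with $n\le m$. We write $s(W)=(s_1\ge\dots\ge s_n)$ for the singular values, $\lambda_i=s_i^2$, and $\mu_W=\frac1n\sum_i\delta_{\lambda_i}$. The matrix $\operatorname{diag}(s)$ is $n\times m$. The Euclidean norm is $|\cdot|$. The operator, Frobenius and Schatten 3-norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_3$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The positive constants $C,\gamma$ do not depend on $n$ and may change from line to line.

## 2 Basic notions of clipped random walks

**Definition 2.1 (Clipped walk).** Given $a>0$ and updates $\Delta_t$, set
$$\bar W_t=W_t+\Delta_t,\qquad W_{t+1}=\bar W_t-\big(s_1(\bar W_t)-a\big)_+\,u_1v_1^\top,\tag{1}$$
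where $(u_1,v_1)$ is a leading pair of singular vectors of $\bar W_t$.

The Lipschitz constant of the layer is $\|W_t\|$. Clipping is discontinuous as a map on matrices, but it acts regularly on singular values. Let $\mathcal C(s)$ be obtained by replacing $s_1$ with $s_1\wedge a$ and sorting.

**Proposition 2.2 (Clipping contracts).** For sorted vectors $s$ and $r$,
$$|\mathcal C(s)-\mathcal C(r)|^2\le|s-r|^2-(s_1\vee a-r_1\vee a)^2 .$$

*Proof.* The numbers $s_1\wedge a-r_1\wedge a$ and $s_1\vee a-r_1\vee a$ have the same sign, and their sum is $s_1-r_1$. Sorting does not increase distances. ∎

We will combine this with Mirsky's inequality $|s(A)-s(B)|\le\|A-B\|_F$ and its analogue for eigenvalues of symmetric matrices, the Hoffman–Wielandt inequality [Bha97].

Limiting spectra will be described by the transform that locates outliers of rectangular matrices in [BGN12], written here in the squared variable.

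**Definition 2.3 ($D$-transform).** For a probability measure $\mu$ on $\mathbb R_+$ and a ratio $c\in(0,1]$, let
$$g_\mu(z)=\int\frac{d\mu(\lambda)}{z-\lambda},\qquad D_\mu(z)=(1-c)\,g_\mu(z)+c\,z\,g_\mu(z)^2 .$$
We write $g_W$ and $D_W$ when $\mu=\mu_W$ and the ratio is $n/m$.

Finally, we need two standard consequences of the logarithmic Sobolev inequality for rotations.

**Proposition 2.4 (Haar rotations [Mec19, AS94]).** Equip $SO(n)\times SO(m)$ with Haar measure and the Frobenius metric. An $\ell$-Lipschitz function $f$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-\gamma nt^2/\ell^2}$. A smooth function $f$ satisfies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/n}\,\|\nabla f\|_{L^q}$ for all $q\ge2$.

## 3 Main Results

### 3.1 The equilibrium of the walk

**Assumption 3.1.** As $n\to\infty$:

1. $n/m\to c\in(0,1]$, and $a>0$ is fixed.
2. The $\Delta_t$ are independent copies of a matrix $\Delta$ whose law is invariant under left and right multiplication by orthogonal matrices.
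3. There are deterministic sorted vectors $\theta^{(n)}\in\mathbb R_+^n$ such that $\mathbb E|s(\Delta)-\theta^{(n)}|^q=O(n^{-q/2})$ for every $q\ge1$.
4. $|\theta^{(n)}|^2\to\kappa\in(0,\infty)$, and $\theta^{(n)}_k\to\theta_k$ for every $k$.

The Gaussian model with $\eta^2nm\to\kappa$, which is the scaling singled out in [SLTC20], satisfies this with all $\theta_k=0$. By invariance we may write
$$\Delta=U\operatorname{diag}\big(s_1(\Delta),\dots,s_{n-1}(\Delta),\pm s_n(\Delta)\big)V^\top,\tag{2}$$
where $(U,V)$ is Haar on $SO(n)\times SO(m)$, the sign is uniform, and these are independent of each other and of $s(\Delta)$. Invariance also makes $s(W_t)$ a Markov chain, with transition
$$s\ \mapsto\ \bar s=s(\operatorname{diag}(s)+\Delta)\ \mapsto\ s^+=\mathcal C(\bar s).$$
Two copies of this chain are *coupled* if they use the same $\Delta$ at each step.

**Proposition 3.2 (Mixing and concentration).** Under Assumption 3.1, the following hold for large $n$.

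1. For coupled chains $s^t,r^t$ started at $s,r$, the distance $|s^t-r^t|$ is nonincreasing, and
$$\mathbb E|s^t-r^t|^2\le e^{-\gamma t/n}\,|s-r|^2\Big(1+\frac{|s|^2+|r|^2}{n}\Big).$$
2. There is a unique invariant law, called the equilibrium. It satisfies $\mathbb E|s|^2\le Cn$ and $\mathbb E(\bar s_1\vee a)^2=a^2+\mathbb E\|\Delta\|_F^2$.
3. At equilibrium, $\operatorname{Var}f(s)\le C$ for every bounded $1$-Lipschitz function $f$.

*Proof.* See Appendix B. ∎

The identity in item 2 is an averaged form of the energy balance used in [SLTC20]. It concerns the norm *before* clipping, which can be much larger than the norm after clipping.

### 3.2 Spectrum and Lipschitz constant

The updates enter the limit through the entire function
$$P(w)=e^{-\kappa_0w}\prod_{k\ge1}(1-\theta_k^2w),\qquad\kappa_0=\kappa-\sum_k\theta_k^2\ \ge 0,$$
which is the limit of $\det(I-w\Delta\Delta^\top)$. With the convention $1/0=\infty$, define
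$$h=\sup_{\theta_1^{-2}<w<\theta_2^{-2}}|P(w)|\in(0,\infty]\quad\text{if }\theta_1>\theta_2,\qquad h=0\quad\text{if }\theta_1=\theta_2,$$
and set
$$b=\sqrt{a^2+\kappa},\qquad L=\sqrt{a^2+\frac{\kappa}{1+h}} .$$

**Theorem 3.3 (Limiting spectrum and norm).** Under Assumption 3.1, there is a unique compactly supported probability measure $\mu$ on $\mathbb R_+$ such that
$$P\big(D_\mu(z)\big)=\frac{z-b^2}{z-a^2},\qquad z\in\mathbb C\setminus\mathbb R_+ .\tag{3}$$
The right end of its support is $L^2$.

Let $W_0$ be independent of the updates, with $\mathbb E\|W_0\|_F^2=O(n)$. There is a constant $C_0$ such that, for any times $t=t_n\ge C_0n\log n$, in probability,
$$\mu_{W_t}\to\mu\ \text{ weakly},\qquad\|\bar W_t\|\to b,\qquad\|W_t\|\to L .$$
The same limits hold at equilibrium.

*Sketch of proof.* An update multiplies $\det(z-WW^\top)$ by approximately $P(D_W(z))$. Clipping multiplies it by $(z-a^2)/(z-\xi)$, where $\xi=(\bar s_1\vee a)^2$. At equilibrium the logarithms of these two factors cancel on average. A residue argument then forces $\xi$ to be deterministic in the limit, which gives (3).

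When $h>0$, each step creates one outlier and removes one, so a backlog of outliers could conceivably persist. We exclude it by showing that singular values in $(L,b)$ drift downwards. The full proof is in Appendix A. ∎

Hence the bound $b$ of [SLTC20] is attained if and only if $\theta_1=\theta_2$. The target $a$ is attained if and only if $\theta_1^2=\kappa$, that is, when the updates have asymptotically rank one. For a network, the theorem identifies each factor in the usual product bound on the Lipschitz constant.

### 3.3 Universality

When $\theta_1=0$, equation (3) defines a law $\mu_{\rm G}$ through
$$(1-c)\,g(z)+c\,z\,g(z)^2=\frac1\kappa\log\frac{z-a^2}{z-b^2}.\tag{4}$$
The right side is the Stieltjes transform of the uniform law on $[a^2,b^2]$. The next theorem reaches this limit with no invariance and no independence. The law of each update may depend on the whole past.

**Theorem 3.4 (Universality).** Let $n/m\to c\in(0,1]$, $\eta^2nm\to\kappa\in(0,\infty)$ and $\mathbb E\|W_0\|_F^2=O(n)$. Suppose that the walk (1) is adapted to a filtration $(\mathcal F_t)$ and that, for all $t$ and all matrices $B$,
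$$\mathbb E[\Delta_t\,|\,\mathcal F_t]=0,\qquad\mathbb E[\langle\Delta_t,B\rangle^2\,|\,\mathcal F_t]=\eta^2\|B\|_F^2,\qquad\mathbb E[\|\Delta_t\|_3^3\,|\,\mathcal F_t]\le\beta_n,$$
with deterministic $\beta_n\to0$. If $T/n\to\infty$, then $\mu_{W_T}\to\mu_{\rm G}$ weakly in probability, and
$$\frac1T\sum_{t=1}^T\mathbb E\big(\|W_t\|-b\big)^2\to0 .$$

*Sketch of proof.* We compare the walk with an independent Gaussian walk at equilibrium. A small rotation, linear in the two updates, absorbs almost all of their difference and contracts the distance between the two spectra. The negative term in Proposition 2.2 then controls the norm. See Appendix C. ∎

The third condition cannot be dropped. Every update in Assumption 3.1 satisfies the first two. Since $\mu$ determines $P$ through (3), such an update leads to $\mu_{\rm G}$ only if $\theta_1=0$.

## 4 Application to Common Update Models

**Gaussian updates.** Each $s_i(\Delta)$ is an $\eta$-Lipschitz function of a standard Gaussian vector. Assumption 3.1 therefore holds with $\theta^{(n)}=\mathbb Es(\Delta)$ and $\theta_1=0$, and $L=b$. For square layers, put $\ell(s)=\log\frac{|s^2-a^2|}{b^2-s^2}$. Stieltjes inversion in (4) gives the limiting density of singular values:
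$$\rho(s)=\frac{2}{\pi\sqrt\kappa}\times\begin{cases}\sqrt{-\ell(s)},&0<s<a,\\[4pt]\sqrt{\tfrac12\big(\sqrt{\ell(s)^2+\pi^2}-\ell(s)\big)},&a<s<b.\end{cases}$$
This density diverges at the threshold $a$. At the edge $b$ it vanishes only like $(\kappa\log\frac1{b-s})^{-1/2}$, far more slowly than the usual square root.

**Concentrated updates.** Let $\Delta_t=\eta E_t$, where the $E_t$ are independent, centered, isotropic, and uniformly $2$-exponentially concentrated in the sense of [SLTC20]. A net argument gives $\mathbb E\|E_t\|^3=O(n^{3/2})$. Theorem 3.4 then applies with $\beta_n=O(n^{-1/2})$.

**Orthogonalized updates.** Let $\Delta=\eta O$, where $O$ is uniform among matrices with orthonormal rows and $\eta^2n\to\kappa$. This is a pure-noise model of Muon. Here $L=b$, although no step moves a singular value up by more than $\eta\to0$. This is consistent with the overshoot reported in [NHC+25].

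**Low-rank updates.** In rank two, $1+h=(\theta_1^2+\theta_2^2)^2/(4\theta_1^2\theta_2^2)$, so
$$L^2=a^2+\frac{4\theta_1^2\theta_2^2}{\theta_1^2+\theta_2^2}.$$
Consider also a minibatch $\Delta=\sqrt{\kappa/B}\sum_{k\le B}u_kv_k^\top$ of fixed size $B$, with independent uniform unit vectors. Then $L=a$ for $B=1$, and $L=b$ for every $B\ge2$.

**One spike plus noise.** Add a uniformly oriented rank-one matrix of squared norm $\alpha$ to Gaussian noise of energy $\kappa_0$. Then $P(w)=e^{-\kappa_0w}(1-\alpha w)$ and
$$L^2=a^2+\frac{\alpha+\kappa_0}{1+(\alpha/\kappa_0)\,e^{-1-\kappa_0/\alpha}}\ \le\ a^2+e\,\kappa_0,$$
with equality in the limit $\alpha\to\infty$. An arbitrarily large spike thus multiplies the excess $L^2-a^2$ by at most $e$, while $b$ diverges.

## 5 Conclusion

We have determined the spectrum and the norm of a random walk of matrices whose top singular value is clipped at each step. The first two moments of the updates suffice when the updates have no macroscopic singular value. Otherwise their limiting characteristic polynomial enters the answer, and the leading spectral gap decides whether the energy bound is attained. As in [SLTC20], the updates here are centered and isotropic. The effect of a gradient drift, and the fluctuations at the logarithmic edge of $\mu_{\rm G}$, are not addressed.

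## Appendix A. Proof of Theorem 3.3

### A.1 Setting of the proof

We write $W\mapsto\bar W=W+\Delta\mapsto W^+$ for one step, and set $p_W(z)=\det(z-WW^\top)$. For $z=\zeta^2$, define
$$H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\quad X=\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix},\quad R=(\zeta-H)^{-1},\quad F(z,u)=\det(I-uRX).$$
The eigenvalues of $H$ are the $\pm s_i$ and $m-n$ zeros. Hence $F(z,u)=p_{W+u\Delta}(z)/p_W(z)$ for real $u$. We abbreviate $F(z)=F(z,1)$. With $\xi=\|\bar W\|^2\vee a^2$, we have
$$\frac{p_{W^+}(z)}{p_W(z)}=F(z)\,\frac{z-a^2}{z-\xi},\qquad\|W^+\|^2\le\xi .\tag{5}$$

For a sorted vector $\vartheta\in\mathbb R^n_+$, let $P_\vartheta(w)=\prod_k(1-\vartheta_k^2w)$. If $|\vartheta-\theta^{(n)}|\to0$, then $P_\vartheta\to P$ locally uniformly, because $\sum_{k>j}\vartheta_k^4\le|\vartheta|^4/j$.

Let $w_*\in(0,\infty]$ be the first positive zero of $P'$. The function
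$$\frac{P'(w)}{P(w)}=-\kappa_0+\sum_{\theta_k>0}\frac1{w-\theta_k^{-2}}$$
is negative before its first pole and strictly decreasing between poles. It follows that in all cases
$$P'<0\ \text{ on }(0,w_*),\qquad P\big((0,w_*)\big)=(-h,1).\tag{6}$$

### A.2 Basic tools

In both lemmas, $W$ is deterministic and we condition on $s(\Delta)=\vartheta$. We assume that, for a fixed $K$,
$$|\vartheta|\le K,\qquad K^{-1}\le|z|\le K,\qquad\frac1n\sum_i|z-\lambda_i|^{-4}\le K,\qquad u\in\mathbb C,\ |u|\le2 .\tag{7}$$
The estimates are uniform under (7). In particular, $z$ may approach the spectrum.

**Lemma A.1.** $\mathbb EF(z,u)=P_\vartheta(u^2D_W(z))+O(1/n)$.

*Proof.* Let $e_k$ be the elementary symmetric polynomials and $(n)_k$ the falling factorial. Flipping the sign of a row or column shows that distinct minors of $\Delta$ are orthogonal in $L^2$. By symmetry and the Cauchy–Binet formula, each $k\times k$ minor has second moment $e_k(\vartheta^2)/\big(\binom nk\binom mk\big)$. Expanding the minors of $W+\Delta$ therefore gives
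$$\mathbb E\,e_l(\lambda(\bar W))=\sum_{i+k=l}\frac{(n-i)_k(m-i)_k}{(n)_k(m)_k}\,e_i(\lambda)\,e_k(\vartheta^2).$$
This is the rectangular convolution of [GM19]. Let $\mathcal L_k=z^{n-m}\partial^kz^{m-n+k}\partial^k$, so that $\mathcal L_kz^{n-i}=(n-i)_k(m-i)_kz^{n-i-k}$. Then
$$\mathbb EF(z,u)=\sum_{k=0}^n\frac{(-u^2)^ke_k(\vartheta^2)}{(n)_k(m)_k}\,\frac{\mathcal L_kp_W}{p_W}.\tag{8}$$
This holds for real $u$, and hence for all $u$, since both sides are polynomials in $u$. By Leibniz's rule,
$$\mathcal L_kp_W=\sum_{j=0}^k\binom kj(m-n+k)_{k-j}\,z^j\,p_W^{(k+j)}.$$

Put $y_i=(z-\lambda_i)^{-1}$. The ratio $p_W^{(l)}/p_W$ is the sum of $y_{i_1}\cdots y_{i_l}$ over distinct indices. It thus differs from $(ng_W)^l$ by at most
$$\binom l2\sum_i|y_i|^2\Big(\sum_i|y_i|\Big)^{l-2}\le C^ln^{l-1}.$$
Also, $(m-n+k)_{k-j}$ differs from $(m-n)^{k-j}$ by at most $k^2m^{k-j-1}$. The binomial formula now gives
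$$\frac{\mathcal L_kp_W}{p_W}=(ng_W)^k(m-n+nzg_W)^k+O(C^kn^{2k-1})=(nm)^k\big(D_W^k+O(C^k/n)\big).$$
Finally, $0\le n^k/(n)_k-1\le e^kk^2/n$, the same holds for $m$, and $e_k(\vartheta^2)\le K^{2k}/k!$. The errors in (8) therefore sum to $O(1/n)$. ∎

**Lemma A.2.** For every $q\ge2$, $\|F(z,u)-\mathbb EF(z,u)\|_{L^q}=O(n^{-1/2})$.

*Proof.* First fix the sign in (2), and put $A=uRX$. Condition (7) gives $\operatorname{tr}(R^*R)^2\le Cn$. Hence $\|R\|\le Cn^{1/4}$ and $\|R\|_F^2\le Cn$.

The functions $\operatorname{tr}A$ and $\|A\|_F$ of $(U,V)$ are thus $Cn^{1/4}$-Lipschitz. Moreover $\mathbb E\operatorname{tr}A=0$, and $\mathbb E\|A\|_F^2\le C$ because $\mathbb EX^2\preceq(K^2/n)I$. By Proposition 2.4, the variable $\exp(|\operatorname{tr}A|+\|A\|_F^2)$ is bounded in every $L^q$ as $n\to\infty$.

The norm of the adjugate of a matrix is the product of all its singular values except the smallest. Applying $x\le e^{x-1}$ to their squares yields Carleman's inequality
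$$\|\operatorname{adj}(I-A)\|^2\le\exp\big(1-2\operatorname{Re}\operatorname{tr}A+\|A\|_F^2\big).$$

An infinitesimal rotation changes $X$ by $\Omega X-X\Omega$, with $\Omega$ antisymmetric. The corresponding derivative of $F$ is
$$\operatorname{tr}\big(\operatorname{adj}(I-A)\,A\,\Omega\big)-\operatorname{tr}\big(\operatorname{adj}(I-A^\top)\,A^\top\Omega\big).$$
Here we used $A^\top=uXR$ and $X\operatorname{adj}(I-A)=\operatorname{adj}(I-A^\top)X$. So $|\nabla F|\le C\|\operatorname{adj}(I-A)\|\,\|A\|_F$, which is bounded in $L^q$. Proposition 2.4 proves the claim for a fixed sign.

To change the sign, move the last diagonal entry $v$ in (2) from $\vartheta_n$ to $-\vartheta_n$, and note that $\vartheta_n\le K/\sqrt n$. Since $\partial_vX$ has rank two,
$$|\partial_vF|\le C\|\operatorname{adj}(I-A)\|\,\|R\,\partial_vX\|_F .$$
The same estimates bound this in $L^q$. So the sign changes $F$ by $O(n^{-1/2})$ in $L^q$. ∎

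### A.3 Main body of the proof

Couple the walk with an equilibrium chain. By Proposition 3.2(1), their Euclidean distance at times $t\ge C_0n\log n$ tends to zero in probability if $C_0$ is large. By Mirsky's inequality the same holds after the next update. It is therefore enough to work at equilibrium.

**Step 1: the limiting equation.** By Proposition 3.2(2), $\mathbb E\xi$ is bounded. Along a subsequence, $\mathbb E\mu_W$ and the law of $\xi$ thus converge weakly to probability measures $\mu$ and $\nu$. Proposition 3.2(3) gives
$$\operatorname{Var}\Big(\frac1n\sum_i\varphi(s_i)\Big)=O(1/n)\tag{9}$$
for bounded Lipschitz $\varphi$. So $\mu_W\to\mu$ in probability, and likewise $\mu_{W^+}\to\mu$.

Let $\lambda_+=\sup\operatorname{supp}\mu$ and $\lambda_*=\lambda_+\vee a^2$. Since $\xi\ge\|W^+\|^2\vee a^2$, the measure $\nu$ is carried by $[\lambda_*,\infty)$. In particular $\lambda_+$ is finite.

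Fix $z<0$. The two lemmas give $F(z)\to P(D_\mu(z))$ in probability. Here $\zeta$ is imaginary, so $\|(\zeta-H-uX)^{-1}\|\le|z|^{-1/2}$ for real $u$. Taylor's formula in $u$ then gives
$$|\log F(z)+\operatorname{tr}RX|\le\|X\|_F^2/|z| .$$
The entries of $\Delta$ are centered and uncorrelated, with variance $O(n^{-2})$, so $\mathbb E|\operatorname{tr}RX|^2=O(1/n)$. Hence $\log F(z)$ is bounded in $L^2$, and it converges in mean.

Take logarithms and expectations in (5). The left side vanishes by stationarity, and in the limit
$$P(D_\mu(z))=\exp\int\log\frac{z-y}{z-a^2}\,d\nu(y).$$
This identity extends analytically to $\mathbb C\setminus\mathbb R_+$. Its logarithmic derivative is
$$g_\nu(z)=\frac1{z-a^2}+\frac{(P\circ D_\mu)'(z)}{(P\circ D_\mu)(z)} .$$
The right side is meromorphic near $(\lambda_*,\infty)$ and real on that interval. Its poles there are simple, with positive *integer* residues. By Stieltjes inversion, the restriction of $\nu$ to $(\lambda_*,\infty)$ is a sum of atoms of integer mass. Since $\nu$ is a probability measure on $[\lambda_*,\infty)$, it is a point mass $\delta_y$.

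At infinity, $P(D_\mu(z))=1-\kappa/z+O(z^{-2})$. This forces $y=a^2+\kappa=b^2$, and (3) follows.

As $P'(0)\ne0$, equation (3) determines $D_\mu(z)$ for large real $z$. It then determines $g_\mu(z)$, which is the positive root of a quadratic equation. So $\mu$ is unique, and the whole sequence converges. We have also shown that $\xi\to b^2>a^2$, that is, $\|\bar W\|\to b$.

**Step 2: the edge of the support.** The left side of (3) is holomorphic off $[0,\lambda_+]$, and the right side has a pole at $a^2$. Hence $\lambda_+\ge a^2$.

On $(\lambda_+,\infty)$, the function $D_\mu$ is positive and tends to zero at infinity. It also satisfies $P'(D_\mu)D_\mu'=\kappa/(z-a^2)^2\ne0$, so $D_\mu<w_*$ throughout. By (6), $1-\kappa/(z-a^2)>-h$ for every $z>\lambda_+$. This means $\lambda_+\ge L^2$.

Suppose that $\lambda_+>L^2$. By (6), $D_\mu(z)=P^{-1}(1-\kappa/(z-a^2))$ extends through $\lambda_+$ as a positive real-analytic function. So does $g_\mu$, by the quadratic formula. Stieltjes inversion then shows that $\mu$ has no mass near $\lambda_+$, a contradiction.

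Thus $\lambda_+=L^2$, and for every $\varepsilon>0$ we have $\|W\|\ge L-\varepsilon$ with probability tending to one. If $h=0$, the proof is complete, because $\|W^+\|^2\le\xi\to L^2$.

From now on $h>0$. Fix $x\in(L^2,b^2)$ and let $w_0=D_\mu(x)$. By (3) and (6),
$$P(w_0)<0,\qquad P'(w_0)<0,\qquad P\text{ has exactly one zero in }\{|w|\le w_0\},\text{ and it is simple}.\tag{10}$$

**Step 3: reduction to a chain started without outliers.** Let $T=\lceil n\log^2n\rceil$. Start a chain $W_t$ with the $\lambda_i$ at the quantiles of $\mu$, and couple it with an equilibrium chain $W'_t$. By Proposition 3.2(1), $|s(W_T)-s(W'_T)|\to0$ in probability. Since $x$ is arbitrary, it suffices to prove that $\mathbb P(\|W_T\|^2<x)\to1$.

Let $d$ metrize weak convergence. We claim that, for some deterministic $\varepsilon_n\to0$,
$$\mathbb P\Big(\max_{t\le T}d(\mu_{W_t},\mu)>\varepsilon_n\Big)\to0 .\tag{11}$$

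Consider first $W'_t$. With probability tending to one, $\|\Delta_t\|_F\le C$ for all $t\le T$. Each step then changes the statistic in (9) by $O(n^{-1/2})$. Apply Chebyshev's inequality on a time grid of mesh $\lfloor n^{1/3}\rfloor$, which has $o(n)$ points. This gives uniform convergence for each $\varphi$, and a countable convergence-determining family of $\varphi$ gives (11) for $W_t'$.

The two initial spectra have the same limit and, with probability tending to one, bounded supports. Therefore $|s(W_t)-s(W_t')|\le|s(W_0)-s(W_0')|=o(\sqrt n)$ in probability, and (11) follows for $W_t$.

**Step 4: one step of a barrier potential.** We use a higher-order version of the barrier potential of [BSS12]. Set
$$S_j(W)=\frac1n\sum_i(x-\lambda_i)^{-j},\qquad S_j^*=\int(x-\lambda)^{-j}d\mu(\lambda).$$
Call $W$ *good* if $\lambda_1<x$, $S_6\le S_6^*+2$ and $d(\mu_W,\mu)\le\varepsilon_n$. Put $\delta=x-\lambda_1$. Uniformly over good matrices,
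$$\delta^{-6}\le Cn,\qquad\delta^{-7}/n\le S_7\le C/\delta,\qquad S_7\ge x^{-7},\qquad S_j=S_j^*+o(1)\ \ (j\le5).\tag{12}$$
The last statement follows from uniform integrability. By the same argument, a bound on $S_7$ along a subsequence forces $S_6\to S_6^*$ along it. Hence
$$\inf\{S_7(W):\ W\text{ good},\ S_6(W)\ge S_6^*+1\}\to\infty .\tag{13}$$

Condition on a good $W$ and on $s(\Delta)=\vartheta$, where $|\vartheta-\theta^{(n)}|\le n^{-1/4}$. This restriction on $\vartheta$ fails with probability $O(n^{-10})$. Put $Q(z)=P_\vartheta(D_W(z))$.

On the disc $|z-x|\le\delta/2$, condition (7) holds with a fixed $K$, and $|D_W'|\le C$. So for a small fixed $\varrho\le1/4$ and all large $n$,
$$|Q(z)-P(w_0)|\le|P(w_0)|/2\qquad\text{for }|z-x|\le2\varrho\delta .$$
Let $\mathcal G$ be the event that
$$\sup_{|z-x|\le\varrho\delta}|F(z)-Q(z)|\le n^{-11/24}\quad\text{and}\quad\sup_{|u|\le1}\big|F(x,u)-P_\vartheta(u^2D_W(x))\big|\le n^{-11/24}.$$
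Cauchy's formula bounds each supremum by a constant times an average over the circle of twice the radius. The two lemmas, with $q$ large, then give $\mathbb P(\mathcal G^c)=O(n^{-10})$.

*On $\mathcal G$, exactly one eigenvalue crosses $x$.* By (10) and Rouché's theorem, $F(x,\cdot)$ has exactly two zeros in the unit disc. At $\zeta=\sqrt x$, the matrix $R$ is positive definite. By Sylvester's law of inertia, the number of $\lambda_i(\bar W)$ above $x$ equals the number of eigenvalues of $R^{1/2}XR^{1/2}$ above $1$. This is the number of zeros of $F(x,\cdot)$ in $(0,1)$, so it is at most two. It is odd, because $p_{\bar W}(x)=F(x)p_W(x)<0$. It therefore equals one.

Consequently, on $\mathcal G$ we have $\lambda_1(W^+)<x$ and
$$S_6(W^+)-S_6(W)\le Y:=S_6(\bar W)-S_6(W)+\tfrac1n(x-a^2)^{-6}.$$

*The drift of $Y$.* We have $nY=-\frac1{5!}\partial_z^6\log F(x)+O(1)$. In $\partial_z^6\log Q(x)$, the derivatives of $g_W$ of order at most five are bounded, while $g_W^{(6)}(x)=6!\,S_7$ occurs linearly. Therefore
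$$nY=-6vS_7+O(1)-\tfrac1{5!}\,\partial_z^6\log(F/Q)(x),$$
where, by (10) and (12),
$$v=\frac{P'(w_0)}{P(w_0)}\big(1-c+2cx\,g_\mu(x)\big)+o(1)\ \ge\ \gamma .$$

Expanding the logarithm to second order and using both lemmas, we get $\mathbb E[\mathbf 1_{\mathcal G}\log(F/Q)]=O(1/n)$ uniformly on $|z-x|\le\varrho\delta$. By Cauchy's estimate, the sixth derivative of this expectation at $x$ is $O(\delta^{-6}/n)=O(1)$. Hence
$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le(C-\gamma S_7)/n .$$

*The size of $Y$.* On $\mathcal G$, Cauchy's estimate gives $|Y|\le C(S_7+n^{-11/24}\delta^{-6})/n$. By (12), $S_7\le Cn^{1/6}$ and $\delta^{-12}\le Cn^{11/6}S_7$. So on $\mathcal G$,
$$|Y|\le Cn^{-11/24},\qquad Y^2\le Cn^{-1/12}\,S_7/n .$$
Take $\tau=n^{1/24}$ and use $e^y\le1+y+y^2$ for $|y|\le1$. For large $n$,
$$\mathbb E[e^{\tau Y}\mathbf 1_{\mathcal G}]\le1+\frac\tau n\Big(C-\frac\gamma2S_7\Big).\tag{14}$$
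The right side is always at most $2$. By (13), it is at most $1$ when $S_6\ge S_6^*+1$.

**Step 5: conclusion.** Let $\sigma$ be the first time at which $W_t$ is not good. Let $\mathcal G_j$ be the event $\mathcal G$ at step $j$, including the restriction on $s(\Delta_j)$. Define
$$Z_t=\exp\big(\tau[S_6(W_{t\wedge\sigma})-S_6^*-1]\big)\ \mathbf 1\{\mathcal G_j\text{ holds for all }j<t\wedge\sigma\}.$$
For large $n$ we have $Z_0\le1$, and (14) gives $\mathbb EZ_{t+1}\le\mathbb EZ_t+1$.

Suppose that $\sigma\le T$, that every $\mathcal G_j$ with $j<\sigma$ holds, and that the event in (11) does not occur. Then $W_\sigma$ can fail to be good only through $S_6>S_6^*+2$, and so $Z_T\ge e^\tau$. Hence
$$\mathbb P(\sigma\le T)\le(T+1)e^{-\tau}+O(Tn^{-10})+o(1)\to0 .$$
Thus $\|W_T\|^2<x$ with probability tending to one, as required in Step 3. ∎

## Appendix B. Proof of Proposition 3.2

**Energy.** Clipping lowers $|\bar s|^2$ by $(\bar s_1\vee a)^2-a^2$. Since $\Delta$ is centered,
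$$\mathbb E\big[|s^+|^2\,\big|\,s\big]=|s|^2+\mathbb E\|\Delta\|_F^2+a^2-\mathbb E\big[(\bar s_1\vee a)^2\,\big|\,s\big]\le|s|^2+C_1-s_1^2\tag{15}$$
for a constant $C_1$. The last step is Jensen's inequality.

**Contraction on bounded sets.** Mirsky's inequality and Proposition 2.2 give $|s^+-r^+|\le|s-r|$ almost surely. To improve this, put
$$A=\operatorname{diag}(s)+\Delta,\qquad B=\operatorname{diag}(r)+\Delta,\qquad Z=\operatorname{diag}(s-r),$$
$$\Omega=B^\top A-A^\top B=\Delta^\top Z-Z^\top\Delta .$$
Suppose that $s_1,r_1\le K$, and let $M=K+\|\Delta\|$. The function $u\mapsto\langle A,Be^{u\Omega}\rangle$ has derivative $\frac12\|\Omega\|_F^2$ at zero. Its second derivative is bounded in absolute value by $M^2\|\Omega\|_F^2$. As $e^{u\Omega}$ is orthogonal, the choice $u=1/(2M^2)$ gives
$$|\bar s-\bar r|^2\le\|A-Be^{u\Omega}\|_F^2\le|s-r|^2-\frac{\|\Omega\|_F^2}{4M^2}.$$
Given $s(\Delta)$, the entries of $\Delta$ are uncorrelated with equal variances. Hence
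$$\mathbb E\big[\|\Omega\|_F^2\,\big|\,s(\Delta)\big]=\frac{2(m-1)}{nm}\|\Delta\|_F^2\,|s-r|^2 .$$
Since $\|\Delta\|_F^2\to\kappa$ in probability, there is $\gamma_K>0$ such that
$$\mathbb E|s^+-r^+|^2\le(1-\gamma_K/n)\,|s-r|^2\qquad\text{whenever }s_1,r_1\le K.\tag{16}$$

**Item 1.** Following the idea of [HMS11], we weight the distance by a Lyapunov function. Let
$$\omega=\frac{|s|^2+|r|^2}n,\qquad\Lambda=|s-r|^2(1+\varepsilon\omega),\qquad K^2=2+4C_1,\qquad\varepsilon=1\wedge\frac{\gamma_K}{1+2C_1}.$$
Put $y=s_1^2+r_1^2$, so that $y\ge\omega$. By (15) and the almost sure contraction,
$$\mathbb E\Lambda^+\le\mathbb E|s^+-r^+|^2+\varepsilon|s-r|^2\Big(\omega+\frac{2C_1-y}n\Big).$$
If $y>K^2$, use $2C_1-y\le-1-\omega/2$. If $y\le K^2$, use (16) and $\gamma_K-2\varepsilon C_1\ge\varepsilon$. In both cases $\mathbb E\Lambda^+\le(1-\frac\varepsilon{2n})\Lambda$. Iterating proves item 1.

**Item 2.** The chain is Feller, and (15) gives $\mathbb E|s^+|^2\le(1-1/n)|s|^2+C_1$. The Krylov–Bogoliubov argument yields an invariant law with $\mathbb E|s|^2\le C_1n$. It is unique by item 1. Integrating the equality in (15) gives the stated identity.

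**Item 3.** Let $f_t(s)=\mathbb E[f(s^t)\,|\,s^0=s]$. By item 1, $f_t$ converges boundedly to a constant. The law of total variance therefore gives
$$\operatorname{Var}f=\sum_{t\ge0}\mathbb E\operatorname{Var}\big(f_t(s^+)\,\big|\,s\big).$$
Item 1 also gives $|f_t(s)-f_t(r)|^2\le e^{-\gamma t/n}|s-r|^2(1+\omega)$.

In the representation (2), let $\Delta^0=U\operatorname{diag}(\theta^{(n)})V^\top$. Assumption 3.1 and the bound $s_n(\Delta)\le\|\Delta\|_F/\sqrt n$ give $\mathbb E\|\Delta-\Delta^0\|_F^4=O(n^{-2})$. Replacing $\Delta$ by $\Delta^0$ thus changes $f_t(s^+)$, in conditional mean square, by at most
$$\frac Cn\,e^{-\gamma t/n}\Big(1+\frac{|s|^2}n\Big).$$
After this replacement, $f_t(s^+)$ is a function of $(U,V)$ whose squared Lipschitz constant is at most $Ce^{-\gamma t/n}(1+|s|^2/n)$. By Proposition 2.4, its conditional variance obeys the same displayed bound. Averaging over $s$ and summing over $t$ gives $\operatorname{Var}f\le C$. ∎

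## Appendix C. Proof of Theorem 3.4

Let $W'_t$ be an independent walk at equilibrium, with $\mathcal N(0,\eta^2)$ update entries. Set
$$\Phi_t=|s(W_t)-s(W'_t)|^2,\qquad y_t=\|\bar W_t\|\vee a,\qquad y'_t=\|\bar W'_t\|\vee a .$$
Fix $K\ge2b$ with $K^2\ge64\eta^2nm$ for all $n$. We have $y_t'^2\to b^2$ in probability by Theorem 3.3, and the means converge by Proposition 3.2(2). So the convergence holds in $L^1$. Since $\|W'_{t+1}\|\le y'_t$, stationarity gives
$$\mathbb E(y_t'-b)^2\to0,\qquad\mathbb E\big[\|W'_t\|^2\,\mathbf 1\{\|W_t'\|>K\}\big]\to0 .\tag{17}$$
Note also that $\mu_{\rm G}$ has no atoms. An atom at $\lambda$ would make $|D_{\mu_{\rm G}}(\lambda+i\varepsilon)|$ grow at least like $1/\varepsilon$, contradicting (4).

**Coordinates.** Condition on the past of both walks and drop the index $t$. The hypotheses on the updates are preserved by rotations. We may therefore rotate each walk separately so that $W=\operatorname{diag}(s)$ and $W'=\operatorname{diag}(s')$.

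Form $H,X,H',X'$ as in Section A.1. The matrices $H$ and $H'$ share the eigenvectors $(\mathbf e_k,\pm\mathbf e_k)/\sqrt2$ for $k\le n$, and the null vectors $(0,\mathbf e_k)$ for $k>n$. We work in this basis, and put $d_{ij}=H_{jj}-H_{ii}$ and $d'_{ij}=H'_{jj}-H'_{ii}$.

The entries $X_{ij}$ and $X'_{ij}$ are centered and independent of each other, with the same variance $v_{ij}\le\eta^2$. This variance is zero between two null vectors. It equals $\eta^2/2$ between eigenvectors attached to distinct $k,l\le n$.

**Rotating the noise away.** Suppose that $s_1,s_1'\le K$, and fix $\varepsilon>0$. Choose a smooth even function $\chi:\mathbb R^2\to[0,1]$, compactly supported away from the origin, that equals $1$ on $\{\varepsilon\le|(d,d')|\le3K\}$. Define the antisymmetric matrix
$$\Omega_{ij}=2\chi(d_{ij},d'_{ij})\,\frac{d'_{ij}X_{ij}-d_{ij}X'_{ij}}{d_{ij}^2+d_{ij}'^2}.$$

For $\psi\in C_c^\infty(\mathbb R^2)$, Fourier inversion writes the matrix $(\psi(d_{ij},d'_{ij})X_{ij})$ as an integral of unitary conjugates of $X$ against $\hat\psi\in L^1$. Hence $\|\Omega\|_3\le C_\varepsilon(\|X\|_3+\|X'\|_3)$.

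By the Hoffman–Wielandt inequality,
$$|\bar s-\bar s'|^2\le\tfrac12\big\|H+X-e^\Omega(H'+X')e^{-\Omega}\big\|_F^2=\tfrac12\|H+X-H'-X'\|_F^2-J,$$
where $J=\langle H+X,\ e^\Omega(H'+X')e^{-\Omega}-H'-X'\rangle$.

Expand $J$ by Taylor's formula. The first-order term $\langle H,[\Omega,H']\rangle$ vanishes. The terms of order two in $(X,X',\Omega)$ are
$$\langle X,[\Omega,H']\rangle+\langle H,[\Omega,X']\rangle+\tfrac12\langle H,[\Omega,[\Omega,H']]\rangle=\sum_{i,j}\Big(\Omega_{ij}(d'_{ij}X_{ij}-d_{ij}X'_{ij})-\tfrac12d_{ij}d'_{ij}\Omega_{ij}^2\Big).$$
Since $e^{u\Omega}$ is orthogonal, Hölder's inequality bounds the integral remainders by $C_\varepsilon(\|X\|_3^3+\|X'\|_3^3)$. This has expectation $o(1)$. Therefore
$$\mathbb EJ=\sum_{i,j}v_{ij}\Big(2\chi-\chi^2\frac{2d_{ij}d'_{ij}}{d_{ij}^2+d_{ij}'^2}\Big)+o(1).$$
The bracket is always nonnegative. When $|d'_{ij}|\ge\varepsilon$, it equals
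$$1+\frac{(d_{ij}-d'_{ij})^2}{d_{ij}^2+d_{ij}'^2}\ \ge\ 1+\frac{(d_{ij}-d'_{ij})^2}{8K^2},$$
and the last expression is at most $3$ for every pair $(i,j)$. We also have
$$\tfrac12\mathbb E\|H+X-H'-X'\|_F^2=\Phi+\sum_{i,j}v_{ij},\qquad\sum_{i,j}v_{ij}(d_{ij}-d'_{ij})^2\ge4(n-1)\eta^2\,\Phi .$$
Combining these facts, we obtain a constant $\gamma\in(0,1/32]$, independent of $\varepsilon$, such that
$$\mathbb E|\bar s-\bar s'|^2\le\Big(1-\frac\gamma n\Big)\Phi+3\Gamma_\varepsilon+o(1),\qquad\Gamma_\varepsilon=\sum_{i,j}v_{ij}\mathbf 1\{|d'_{ij}|<\varepsilon\}.\tag{18}$$
For fixed $\varepsilon$, the $o(1)$ is deterministic and uniform in time. The variable $\Gamma_\varepsilon$ depends only on the equilibrium walk. Because $\mu_{\rm G}$ has no atoms, $\lim_{\varepsilon\to0}\limsup_n\mathbb E\Gamma_\varepsilon=0$.

**Large norms.** Suppose instead that $M=s_1\vee s_1'>K$. Mirsky's inequality and the bound $\Phi\le nM^2$ give
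$$\mathbb E|\bar s-\bar s'|^2\le\Phi+2\eta^2nm\le\Big(1-\frac\gamma n\Big)\Phi+\frac{M^2}{16}.\tag{19}$$
If $M=s_1'$, the last term is negligible on average, by (17). If $M=s_1$, Jensen's inequality gives $\mathbb E(y-b)^2\ge(s_1-b)^2\ge M^2/4$. The last term is then at most $\frac14\mathbb E(y-b)^2$.

**Conclusion.** By Proposition 2.2, clipping lowers the squared distance by at least
$$(y-y')^2\ge\tfrac12(y-b)^2-(y'-b)^2 .$$
Combine this with (17)–(19), remove the conditioning, and let $\varepsilon\to0$ slowly with $n$. We find $r_n\to0$, independent of $t$, such that
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac\gamma n\Big)\mathbb E\Phi_t-\frac14\mathbb E(y_t-b)^2+r_n .$$
Since $\mathbb E\Phi_0=O(n)$, it follows that
$$\frac{\mathbb E\Phi_t}n\le Ce^{-\gamma t/n}+\frac{r_n}\gamma,\qquad\frac1T\sum_{t<T}\mathbb E(y_t-b)^2\le4r_n+\frac{Cn}T .$$

The first bound shows that $\mu_{W_t}\to\mu_{\rm G}$ in probability along any times with $t/n\to\infty$. As $b^2\in\operatorname{supp}\mu_{\rm G}$, we get $\mathbb E(b-\|W_t\|)_+^2\to0$ uniformly over $t\ge\sqrt{nT}$. Earlier times contribute at most $b^2\sqrt{n/T}$ to the time average of this quantity. Finally, $\|W_{t+1}\|\le y_t$, so the second bound controls the time average of $\mathbb E(\|W_t\|-b)_+^2$. ∎
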